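# Split-Invariant Kalman Prediction with Nonlinear Unknown Inputs: Classification and Shortest Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sigma-point Kalman filter with nonlinear unknown input estimation (SPKF-nUI) predicts in two stages. The first summarizes an unknown input (UI) estimator by a message, and the second combines this message with the state model. The same dynamics can be split between these stages in many ways, and we ask when the prediction is independent of the split. We consider smooth models with $n\ge2$ states, $d$ inputs and a noise-free UI estimator. First, we classify the split-invariant predictors that pass a mean and a covariance and are exact for affine state models. The only symmetric one is linearization, those of degree two are simplex rules, and none has degree three. Second, we construct a split-invariant predictor of every degree $2s+1$ whose message has $d\big[\binom{n+s}{s}+\binom{n+s-1}{s-1}\big]$ entries. Among continuous messages, this length is exactly minimal when $n$ is large relative to $s$. It is minimal for every $n\ge2$ if the prediction must also be independent of the covariance square root. In both cases, every shortest message determines the same derivatives at the mean. For fixed $s$ and growing $n$, sigma points need asymptotically at least twice as many values.

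## I. Introduction

Filters for systems with unknown inputs must decide what to call the input. Gravity or friction, for instance, can be placed in the state model or absorbed into an unknown force. This choice does not change the motion, so ideally it should not change the state estimate.

Kitanidis [2] and Gillijns and De Moor [3] treated linear systems with UIs. Loo et al. [1] allowed a nonlinear model $f(x,u)$ and a nonlinear UI estimator $\phi(x)$. Their SPKF-nUI sends sigma points [4] through $\phi$, forms a joint state-UI covariance, and sends new sigma points through $f$. They argue that this is more accurate than a single transformation through $f(x,\phi(x))$. Any such difference, however, makes the result depend on how the dynamics were split. We ask which predictors are free of this dependence, and how much their first stage must tell the second.

Related effects have been studied. Wu et al. [5] examined the redrawing of sigma points. Darling [6] constructed a coordinate-invariant filter, and Jiang et al. [7] discussed invariance under orthogonal transformations. Bouleau [8] emphasized that Gauss's error calculus, and its extension by a bias term, behave consistently under composition. These works analyze particular rules and do not determine all consistent ones.

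Our tools have several sources. The connection between chain rules and finite-dimensional algebras underlies Weil functors [9] and ideal interpolation [10]. The forward Laplacian [11] and collapsed Taylor mode [12] propagate reduced sets of derivatives. Möller [13] and Xu [14] bounded the number of cubature nodes, and Abril Bucero et al. [15] related it to Hankel ranks. Bernardi and Ranestad [16] showed that derivatives at one point can be more economical than values at many points. The quantity that we minimize is a real affine version of the cactus rank studied there. Flavi [17] found the annihilator of a power of a quadratic form, and Kapustka et al. [18] found its cactus rank. That rank equals the elementary moment-matrix bound, which is never attained in our problem.

We make three contributions.

1. We classify the split-invariant predictors that pass a mean and a covariance and are exact for affine $f$. No continuity is assumed (Theorem 1).
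2. We construct a split-invariant predictor of each odd degree $2s+1\ge3$. Its message is shortest among continuous messages if $n$ is large or if independence of the square root is required. For fixed $s$ and $d$, it is always within $O(n^{s-2})$ entries of the minimum (Theorem 2).
3. We exhibit a stable, observable linear system on which a redefinition of the UI makes the SPKF-nUI diverge for every measurement sequence. Our predictor gives the exact Kalman filter on this system.

Section II gives the definitions and the predictor, and Section III proves the theorems. Section IV contains two examples, Section V compares message lengths, and Section VI concludes.

## II. Two-Stage Prediction with a Nonlinear Unknown Input

We study the system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad u_t=\phi(x_t)+\varepsilon_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $n\ge2$, and $u_t\in\mathbb R^d$, $d\ge1$. The noises $w_t,v_t,\varepsilon_t$ are independent and centered, with covariances $Q,R,E$. The maps $f$ and $\phi$ range over all $C^\infty$ maps. Unless stated otherwise, we take $E=0$ and omit the additive term $Q$.

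Fix a posterior mean $\hat x$ and a covariance $P\succ0$. By substituting $\hat x+\sqrt P\,x$ in the arguments of $f$ and $\phi$, we may assume $\hat x=0$ and $P=I_n$. Write $\mathbb E$ for expectation under $\mathcal N(0,I_n)$, and put
$$\mathcal F=C^\infty(\mathbb R^n),\qquad g(x)=f(x,\phi(x)).$$

**Definition 1.** A *two-stage predictor of length $N$* consists of a message map $\mu:\mathcal F^d\to\mathbb R^N$ and a map $B$ that returns a mean and a covariance $B(f,\mu(\phi))$.

- It is *continuous* if $\mu$ is continuous on each finite-dimensional subspace.
- It is *split-invariant* if $B(f,\mu(\phi))=C(g)$ for some map $C$ and all $f,\phi$.

A split-invariant predictor has *degree $p$* if the mean in $C(g)$ equals $\mathbb Eg$ for all polynomial maps $g$ of degree at most $p$. It is *root-independent* if $C(g\circ O)=C(g)$ for all $g$ and all orthogonal $O$. It is *symmetric* if this holds for $O=-I_n$.

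**Definition 2.** A *moment predictor* has a message of the form $\mu(\phi)=(\hat u,P^{xu},P^{uu})$, with $P^{uu}$ symmetric. For every affine $f=c+Fx+Gu$, it returns
$$c+G\hat u,\qquad \begin{bmatrix}F&G\end{bmatrix}\begin{bmatrix}I_n&P^{xu}\\ (P^{xu})^T&P^{uu}\end{bmatrix}\begin{bmatrix}F&G\end{bmatrix}^T. \tag{2}$$

The SPKF-nUI uses a moment predictor, as does its extended Kalman filter (EKF) counterpart.

We now describe our predictor. Fix $s\ge1$, let $q=\|x\|^2$, and let $\Delta$ be the Laplacian. Let $\mathcal P$ be the ring of real polynomials in $x$. Write $\mathcal P_j$ for its forms of degree $j$ and $\Pi_j$ for its elements of degree at most $j$. Define
$$\mathcal S_s=\Pi_s\oplus\bigoplus_{j=1}^s q^j\mathcal P_{s-j},\qquad N_s=\dim\mathcal S_s=\binom{n+s}{s}+\binom{n+s-1}{s-1}, \tag{3}$$
$$\Lambda_k(\chi)=\sum_{j=0}^k\frac{\Delta^j\chi(0)}{2^jj!}. \tag{4}$$
The Gaussian moment formula gives $\Lambda_k=\mathbb E$ on $\Pi_{2k+1}$.

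*Step 1 - UI Message:* Compute the $dN_s$ numbers
$$\mu_s(\phi)=\Big(\partial^\alpha\phi(0),\ |\alpha|\le s;\quad \Delta^j\partial^\alpha\phi(0),\ 1\le j\le s,\ |\alpha|=s-j\Big). \tag{5}$$

*Step 2 - UI Surrogate:* Let $\bar\phi$ be the unique element of $\mathcal S_s^d$ with this message. Set $\bar g(x)=f(x,\bar\phi(x))$.

*Step 3 - State Prediction:* With $c_\alpha=\Lambda_{s-|\alpha|}(\partial^\alpha\bar g)$, return
$$\hat x^-=c_0,\qquad P^-=\sum_{1\le|\alpha|\le s}\frac{c_\alpha c_\alpha^T}{\alpha!}\succeq0. \tag{6}$$

To include noise, apply Step 3 to $f(x,\bar\phi(x)+\sqrt E z)$ in the variables $(x,z)$, and add $Q$. The message is unchanged. Proposition 1 below applies in these variables, because $\phi-\bar\phi$ also has zero message as a function of $(x,z)$.

For $s=1$, in the original coordinates, the message amounts to $\phi(\hat x)$, its Jacobian $M$, and $b=\frac12\sum P_{ij}\partial_i\partial_j\phi(\hat x)$. The prediction is
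$$\begin{aligned}\hat x^-&=f+Gb+\tfrac12\sum\Sigma_{ij}\partial_i\partial_jf,\qquad \Sigma=\begin{bmatrix}P&PM^T\\MP&MPM^T+E\end{bmatrix},\\ P^-&=(F+GM)P(F+GM)^T+GEG^T+Q.\end{aligned} \tag{7}$$
Here $f$, its Jacobians $F,G$ and its second derivatives are evaluated at $(\hat x,\phi(\hat x))$. This case is a known construction: it is the truncated second-order prediction [19] for the composite model, computed as in [11].

## III. Invariance and Optimality Analysis

We first attach an ideal to each split-invariant predictor. We then use this ideal to classify moment predictors and to bound the length of general messages.

### A. Preliminaries

The pairing $\langle p,\Theta\rangle=(p(\partial)\Theta)(0)$ is an inner product on $\mathcal P$. Forms of different degrees are orthogonal, and $\langle pp',\Theta\rangle=\langle p,p'(\partial)\Theta\rangle$. The space $\mathcal H_j$ of harmonic forms is the orthogonal complement of $q\mathcal P_{j-2}$ in $\mathcal P_j$.

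For a list of forms, let $D(\cdot)$ be the span of their derivatives of all orders, including order zero. This space is graded, and $D(\cdot)^\perp$ is the ideal of differential operators that annihilate the forms.

**Lemma 1** ([17, Theorem 3.8]). *The ideal $J_s=D(q^s)^\perp$ is generated by $\mathcal H_{s+1}$.*

In particular, $J_s\cap\Pi_s=0$, so $D(q^s)\supset\Pi_s$. The map $p\mapsto p(\partial)q^s$ sends $\mathcal P_{s-j}$ injectively into $q^j\mathcal P_{s-j}$, and hence onto it. Thus $D(q^s)=\mathcal S_s$. This space contains $q^jx^\alpha$ whenever $j+|\alpha|\le s$.

We also use Hadamard's formula:
$$f(x,\phi)-f(x,\psi)=\sum_{j=1}^d(\phi_j-\psi_j)\int_0^1\partial_{u_j}f\big(x,\psi+\theta(\phi-\psi)\big)\,d\theta. \tag{8}$$
It shows that congruence modulo an ideal of $\mathcal F$ is preserved by substitution into $f$.

For a linear functional $L$ on $\mathcal P$, define
$$K_L=\{p:L(pp')=0\text{ for all }p'\in\mathcal P\},\qquad \operatorname{rank}L=\dim\mathcal P/K_L.$$
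The set $K_L$ is the largest ideal on which $L$ vanishes. We call $L$ *$s$-exact* if $L=\mathbb E$ on $\Pi_{2s+1}$. The bilinear form $L(pp')$ is then positive definite on $\Pi_s$, but it may be indefinite on $\mathcal P$.

**Lemma 2.** *For a split-invariant predictor, the set*
$$\mathcal I=\{\chi\in\mathcal F:\ C(g+\chi k)=C(g)\text{ for all }g,k\in\mathcal F^n\}$$
*is an ideal with the following properties.*

1. *If $\mu(\phi)=\mu(\psi)$, then $\psi_j-\phi_j\in\mathcal I$ for every $j$.*
2. *If the predictor is continuous, then $N\ge d\dim(\mathcal F/\mathcal I)$.*
3. *If it has degree $2s+1$, then some $s$-exact $L$ satisfies $\mathcal I\cap\mathcal P\subset K_L$.*

*Proof.* The set $\mathcal I$ is an ideal because $g$ and $k$ are arbitrary.

For the first property, take $f(x,u)=g(x)+(u_j-\phi_j(x))k(x)$. Its compositions with $\phi$ and $\psi$ are $g$ and $g+(\psi_j-\phi_j)k$. The second stage receives the same data in both cases.

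For the second, let $V$ be a finite-dimensional subspace with $V\cap\mathcal I=0$. Then $\mu$ is continuous and injective on $V^d$. Invariance of domain gives $N\ge d\dim V$.

For the third, each $p\in\mathcal I\cap\Pi_{2s+1}$ satisfies $C(pe_1)=C(0)$, and so $\mathbb Ep=0$. Hence $\mathbb E$ on $\Pi_{2s+1}$ and zero on $\mathcal I\cap\mathcal P$ have a common linear extension $L$. ∎

### B. Predictors That Pass a Mean and a Covariance

An *ideal projector* is a linear projector whose kernel is an ideal [10]. We apply projectors to vector-valued maps componentwise.

**Theorem 1.** *Let $n\ge2$. A moment predictor is split-invariant if and only if there is an ideal projector $T$ from $\mathcal F$ onto $\Pi_1$ such that the message consists of the Gaussian moments of $T\phi$ and the output consists of those of $Tg$. Every such $T$ occurs. For these predictors:*

- *(a) The only symmetric one is the EKF predictor, given by $T\chi=\chi(0)+\nabla\chi(0)^Tx$.*
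- *(b) The predictor has degree two exactly when $T$ interpolates at $n+1$ points that support a probability distribution with mean $0$ and covariance $I_n$.*
- *(c) None has degree three.*

*Proof.* Given $T$, the moments of $T\phi$ determine $T\phi=\hat u+(P^{xu})^Tx$. Let the second stage return the moments of $T[f(x,T\phi)]$. This rule satisfies (2), and $T[f(x,T\phi)]=Tg$ by (8).

Conversely, suppose that a moment predictor is split-invariant. For $\chi\in\mathcal F$, consider $C(\chi e_1+x_ie_2)$. Let $m(\chi)$ be the first entry of its mean. Let $v(\chi)$ and $c_i(\chi)$ be the $(1,1)$ and $(1,2)$ entries of its covariance. Whenever $\chi=a^T\phi+b^Tx+b_0$, invariance and (2) give
$$\begin{aligned}m(\chi)&=a^T\hat u+b_0,\qquad c(\chi)=P^{xu}a+b,\\ v(\chi)&=a^TP^{uu}a+2b^TP^{xu}a+b^Tb.\end{aligned} \tag{9}$$
Every $\chi$ has this form with $\phi=\chi e_1$, so $m$ and $v$ do not depend on $i$.

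Define $T\chi=m(\chi)+c(\chi)^Tx$, and let $\rho=\chi-T\chi$. By (9), $m(\rho)=0$ and $c(\rho)=0$. Applying (9) with $\phi=\rho e_1$ then gives
$$(m,c,v)(\theta\rho)=(0,0,\theta^2v(\rho))\qquad(\theta\in\mathbb R).$$
Also by (9), the values of $(m,c,v)$ on the functions $a^T\phi$ determine $\mu(\phi)$. Hence $\mu(\rho e_1)=\mu(-\rho e_1)$, and Lemma 2 gives $\rho\in\mathcal I$.

If an affine function $\ell$ lies in $\mathcal I$, then $(m,c)(\ell)=(m,c)(0)$, so $\ell=0$ by (9). Therefore $\mathcal F=\Pi_1\oplus\mathcal I$, and $T$ is the projector along $\mathcal I$. By (2), $C(g)=C(Tg)$ consists of the moments of $Tg$. Since $(m,c,v)$ is constant on cosets of $\mathcal I$, equation (9) identifies $\mu(\phi)$ with the moments of $T\phi$.

(a) Symmetry makes $\mathcal I$ invariant under $x\mapsto-x$, so $T$ commutes with this reflection. Each $T(x_ix_j)$ is therefore a constant $\tau_{ij}$. Choose $k\ne i$. Modulo $\mathcal I$,
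$$\tau_{ij}x_k\equiv x_ix_jx_k\equiv\tau_{jk}x_i, \tag{10}$$
which forces $\tau_{ij}=0$. Thus $\mathcal I$ contains every $x_ix_j$, and Taylor's formula gives the stated $T$. This $T$ is clearly symmetric.

(b) Put $L(\chi)=\mathbb E[T\chi]$. Degree two means that $L=\mathbb E$ on $\Pi_2$. In that case $L(\chi\chi')$ is an inner product on $\mathcal F/\mathcal I\cong\Pi_1$. The multiplication operators are self-adjoint and commute, so they have a common orthonormal eigenbasis.

Each eigenvector defines a unital homomorphism $\mathcal F\to\mathbb R$. By Hadamard's formula, this homomorphism is evaluation at a point $\xi_j$, and $\mathcal I$ vanishes there. Expanding $1$ in the eigenbasis gives
$$L(\chi)=\sum_{j=0}^nW_j\chi(\xi_j),\qquad W_j\ge0.$$
Positive definiteness on $\Pi_1$ makes the weights positive and the points affinely independent. So $T$ is interpolation at these points, and they have the required moments. Conversely, interpolation at such points gives $\mathbb E[T\chi]=\sum W_j\chi(\xi_j)$, which is exact on $\Pi_2$.

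(c) Degree three would give, for every affine $\ell$,
$$\mathbb E[T(x_ix_j)\ell]=L(x_ix_j\ell)=\delta_{ij}\mathbb E\ell.$$
Thus $T(x_ix_j)=\delta_{ij}$, which contradicts (10). ∎

### C. The Shortest Message

Theorem 1 shows that better sigma points cannot make the SPKF-nUI split-invariant while keeping degree three. The content of the message has to change.

**Theorem 2.** *Let $n\ge2$ and $s\ge1$.*

- *(a) The predictor (5)–(6) is continuous, split-invariant and root-independent. It has degree $2s+1$ and length $dN_s$.*
- *(b) Every continuous split-invariant predictor of degree $2s+1$ satisfies*
$$N\ge d\left[\binom{n+s}{s}+\binom{n+s-3}{s-1}\right]. \tag{11}$$
- *(c) Suppose, in addition, that the predictor is root-independent, or that*
$$n-1>5s(2s-1)\left[2\binom{n+s-1}{s-1}\right]^{1/(s+1)}. \tag{12}$$
*Then $N\ge dN_s$. If equality holds, then $\mu(\phi)$ determines $\mu_s(\phi)$, and $C(g)$ depends only on $\mu_s(g)$.*

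*For each fixed $s$, condition (12) holds for all sufficiently large $n$.*

*Proof.* The last assertion holds because the right side of (12) is $O(n^{(s-1)/(s+1)})$. Proposition 1 proves (a). Propositions 2–4 bound the ranks of $s$-exact functionals, and we then combine them with Lemma 2.

**Proposition 1.** *Part (a) holds. Moreover, let $g(x)=\Gamma(\sigma x)$, where $\Gamma$ has bounded derivatives of orders $1,\dots,2s+2$. Then (6) approximates both $\mathbb Eg$ and $\operatorname{Cov}g$ with error $O(\sigma^{2s+2})$ as $\sigma\to0$.*

*Proof.* The message pairs the Taylor polynomial of order $2s$ with a basis of $\mathcal S_s$. Hence $\bar\phi$ exists and is unique. The scalar functions with zero message are those whose Taylor polynomial lies in $J_s$. They form an ideal $\mathcal J_s\subset\mathcal F$ of codimension $N_s$, because $J_s$ is an ideal containing all forms of degree above $2s$.

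By (8), the components of $g-\bar g$ lie in $\mathcal J_s$. Each $c_\alpha$ involves only operators $\Delta^j\partial^\alpha$ with $j+|\alpha|\le s$. We may therefore replace $\bar g$ by $g$ in (6). This proves split invariance and degree $2s+1$.

The message is linear, hence continuous. The functionals $\Lambda_k$ are orthogonally invariant, and the terms of $P^-$ with $|\alpha|=j$ form a full contraction over $j$ derivative indices. This proves root independence.

For the error, the Hermite expansion gives
$$\operatorname{Cov}g=\sum_{\alpha\ne0}\frac{\mathbb E[\partial^\alpha g]\,\mathbb E[\partial^\alpha g]^T}{\alpha!}.$$
The terms with $|\alpha|>s$ have total trace equal to the squared $L^2$ distance from $g$ to $\Pi_s^n$, which is $O(\sigma^{2s+2})$. For $|\alpha|\le s$, Taylor's formula gives
$$\mathbb E[\partial^\alpha g]-c_\alpha=O(\sigma^{2s+2-|\alpha|}),\qquad c_\alpha=O(\sigma^{|\alpha|}).$$
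Both error bounds follow. ∎

The next proposition uses the commutator argument from cubature theory [13], [14].

**Proposition 2.** *Every $s$-exact $L$ has rank at least $\binom{n+s}{s}+\binom{n+s-3}{s-1}$.*

*Proof.* We may assume that the rank is finite. Decompose $\mathcal P/K_L=\Pi_s\oplus W$ orthogonally for the form $L(pp')$. Let $X_i$ be the $\Pi_s$-block of multiplication by $x_i$. The full multiplication operators commute, so $[X_1,X_2]$ is a difference of two maps that factor through $W$. Its rank is at most $2\dim W$.

By exactness, $X_ip$ is the Gaussian orthogonal projection of $x_ip$ onto $\Pi_s$. For Hermite polynomials with $|\alpha|=s$, the three-term recurrence gives
$$[X_1,X_2]\mathrm{He}_\alpha=\alpha_2\mathrm{He}_{\alpha+e_1-e_2}-\alpha_1\mathrm{He}_{\alpha-e_1+e_2}.$$
This is the matrix of $x_1\partial_2-x_2\partial_1$ on $\mathcal P_s$.

Let $\nu$ be a monomial in $x_3,\dots,x_n$ of degree at most $s-1$. The two forms $(x_1\pm\mathrm ix_2)^{s-\deg\nu}\nu$ are eigenvectors with nonzero eigenvalues. These $2\binom{n+s-3}{s-1}$ forms are independent, so $\dim W\ge\binom{n+s-3}{s-1}$. ∎

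**Proposition 3.** *Let $\mathcal I_0\subset\mathcal P$ be an orthogonally invariant ideal of finite codimension on which an $s$-exact functional vanishes. Then $\mathcal I_0\subset J_t$ for some $t\ge s$. Also, $K_{\Lambda_s}=J_s$.*

*Proof.* First consider $L=\langle\cdot,\Theta\rangle$, where $\Theta=\sum_{j\le t}a_jq^j$ and $a_t\ne0$. Then $p\in K_L$ exactly when $p(\partial)\Theta=0$. Since $\Theta\in D(q^t)$, we have $J_t\subset K_L$.

If $p\notin J_t$, let $p_i$ be its lowest homogeneous component outside $J_t$. The part of $p(\partial)\Theta$ of degree $2t-i$ is $a_tp_i(\partial)q^t\ne0$. Hence $K_L=J_t$. In particular, $K_{\Lambda_s}=J_s$.

The complex zero set of $\mathcal I_0$ is finite and invariant under the connected group $SO(n)$. Each of its points is therefore fixed, so the set is $\{0\}$. By the Nullstellensatz, $\mathcal I_0$ contains all forms of sufficiently high degree.

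Average the given functional over $O(n)$. The average is $s$-exact and vanishes on $\mathcal I_0$. Invariant polynomials are polynomials in $q$, so the average has the form considered above. Exactness gives $a_s\ne0$, and hence $t\ge s$. ∎

The main step is to reach the same bound without any symmetry.

**Proposition 4.** *Under (12), the only $s$-exact functional of rank at most $N_s$ is $\Lambda_s$.*

*Proof.* Let $L$ be such a functional, and put $A=\mathcal P/K_L$ and $m=\binom{n+s-1}{s-1}$. Let $c$ be the dimension of the image of $\mathcal H_{s+1}$ in $A$. This image is orthogonal to $\Pi_s$ for the form $L(pp')$, since $L=\Lambda_s$ on $\Pi_{2s+1}$. Hence $c\le m$.

If $c=0$, Lemma 1 gives $J_s\subset K_L$. Then $L$ vanishes on all forms of degree above $2s$, and $L=\Lambda_s$. We assume $c>0$ and derive a contradiction.

Write
$$L=\Lambda_s+\sum_{e\ge2s+2}\langle\cdot,\Theta_e\rangle,\qquad \Theta_e\in\mathcal P_e.$$
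Let $D=D(\Theta_{2s+2},\dots,\Theta_{4s})$, with homogeneous parts $D_j$. Set
$$r=\dim D_{s+1},\qquad k_j=\dim(D_{s+j}\cap q^j\mathcal P_{s-j}),\qquad \kappa=\sum_{j=1}^sk_j.$$
We show that changing $\Lambda_s$ to $L$ gains $c$ dimensions and loses at most $2\kappa$, and then that $2\kappa<c$.

*(i) We have $\dim A\ge N_s+c-2\kappa$.* Let
$$X=\Pi_s\oplus\bigoplus_{j=1}^s(D^\perp\cap\mathcal P_{s+j}).$$
The forms $L(pp')$ and $\Lambda_s(pp')$ agree on $X\times(X+\mathcal H_{s+1})$. Indeed, each product of summands either has degree at most $2s+1$ or lies in $D^\perp\cap\Pi_{4s}$.

In degree $s+j$, the orthogonal complement of $D^\perp+J_s$ is $D_{s+j}\cap q^j\mathcal P_{s-j}$. Thus the image of $X$ has codimension $\kappa$ in $\mathcal P/J_s$. The form $\Lambda_s(pp')$ is nondegenerate on this quotient, so its restriction to $X$ has rank at least $N_s-2\kappa$.

Consequently, the image of $X$ in $A$ contains a nondegenerate subspace of at least that dimension. The image of $\mathcal H_{s+1}$ is orthogonal to this subspace, so the two meet trivially. This proves (i).

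*(ii) We have $r\le c+k_1\le2m$.* Let $Z=\mathcal H_{s+1}\cap K_L$. For $z\in Z$, $e\ge2s+2$ and $p\in\mathcal P_{e-s-1}$,
$$0=L(zp)=\langle z,p(\partial)\Theta_e\rangle.$$
Hence $D_{s+1}+q\mathcal P_{s-1}$ lies in the orthogonal complement of $Z$ in $\mathcal P_{s+1}$. This complement has dimension $c+\dim\mathcal P_{s-1}$, which gives $r-k_1\le c$. Finally, $k_1\le\dim\mathcal P_{s-1}\le m$.

*(iii) Multiples of $q$ have many derivatives.* Let $U\subset q^j\mathcal P_{s-j}$ be a subspace, where $1\le j\le s$. Let $\partial U$ be the span of its first derivatives. We claim that
$$\dim\partial U\ge\varrho\dim U,\qquad \varrho=\frac{n-1}{s}. \tag{13}$$

Filter $U$ and $\partial U$ by powers of $q$. For $i\ge j$, let $Y_i\subset\mathcal P/(q)$ consist of the classes of those $p$ with $q^ip\in U$. Then $\sum_i\dim Y_i=\dim U$. The identity
$$\partial_l(q^ip)=q^{i-1}(2i\,x_lp+q\,\partial_lp)$$
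shows that layer $i-1$ of $\partial U$ contains $\mathcal P_1Y_i$.

Represent classes modulo $q$ by polynomials of degree at most one in $x_1$. Multiplication by $x_2,\dots,x_n$ preserves this normal form. Fix a monomial order, and choose a basis of $Y_i$ with distinct leading monomials.

Multiplying this basis by $x_2,\dots,x_n$ produces $(n-1)\dim Y_i$ leading monomials, counted with repetition. Each has degree at most $s$, so each occurs at most $s$ times. Therefore $\dim\mathcal P_1Y_i\ge\varrho\dim Y_i$. Summing over $i$ proves (13).

Both $D$ and $\mathcal S_s$ are closed under differentiation, so (13) gives
$$\varrho k_1\le\dim D_s,\qquad \varrho k_{j+1}\le k_j\quad(1\le j<s). \tag{14}$$

*(iv) We have $\dim D_s\le(2s-1)r^{1+1/(s+1)}$.* We combine the symmetry of a Hilbert function with a bound on its growth, a standard device for such algebras (see [20]).

Fix $e$ with $2s+2\le e\le4s$, and let $\eta_j=\dim D(\Theta_e)_j$. Then $\eta_j=\eta_{e-j}$, since both equal the rank of the pairing $\langle pp',\Theta_e\rangle$ on $\mathcal P_j\times\mathcal P_{e-j}$.

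The number $\eta_j$ also counts the monomials of degree $j$ outside the initial ideal of $D(\Theta_e)^\perp$. These monomials are closed under division. Write those of degree $t+1$ as nondecreasing index tuples. Deleting any one coordinate gives a tuple for one of degree $t$.

The Loomis–Whitney inequality [21] states that $|S|^t\le\prod_{i=1}^{t+1}|\pi_iS|$ for finite $S\subset\mathbb Z^{t+1}$, where $\pi_i$ deletes coordinate $i$. It gives $\eta_{t+1}\le\eta_t^{1+1/t}$. With $t=e-s-1\ge s+1$, we obtain
$$\eta_s=\eta_{t+1}\le\eta_t^{1+1/t}=\eta_{s+1}^{1+1/t}\le r^{1+1/(s+1)}.$$
Summing over the $2s-1$ values of $e$ proves (iv).

*(v) Conclusion.* By (ii), (iv) and (14),
$$k_1\le\frac{s(2s-1)(2m)^{1/(s+1)}}{n-1}\,(c+k_1)<\frac{c+k_1}{5},$$
where the last inequality uses (12) and $c>0$. Thus $4k_1<c$. Since $\varrho>2$, (14) also gives $\kappa\le2k_1$. Now (i) yields $\dim A>N_s$, a contradiction. ∎

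We can now finish the proof of Theorem 2. Lemma 2 provides an $s$-exact $L$ with
$$N/d\ \ge\ \dim\mathcal F/\mathcal I\ \ge\ \dim\mathcal P/(\mathcal I\cap\mathcal P)\ \ge\ \operatorname{rank}L. \tag{15}$$
Proposition 2 gives (b).

Under root independence, $\mathcal I\cap\mathcal P$ is orthogonally invariant, and Proposition 3 applies. Under (12), Proposition 4 applies. In either case $N\ge dN_s$, and equality forces $\mathcal I\cap\mathcal P=J_s$.

In the equality case, $\mathcal I$ contains all monomials of degree $2s+1$. By Taylor's formula, it contains every function whose Taylor polynomial of order $2s$ vanishes. Hence $\mathcal I\supset\mathcal J_s$, and the two ideals coincide because their codimensions agree. Lemma 2 and the definition of $\mathcal I$ give the remaining assertions of (c). ∎

**Remarks.**

- The lower bounds allow nonlinear messages. They hold even if $f$ is restricted to be affine in $u$, since Lemma 2 uses only such models.
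- Some regularity of the message is necessary, because a discontinuous encoding can store any finite list of real numbers in one number.
- For $s=1$, the bound (11) equals $dN_1$. The minimum at degree three is therefore $d(n+2)$ for every $n\ge2$.
- The extra hypothesis in (c) cannot simply be removed. For $n=2,3$, there are degree-five Gaussian rules with $7$ and $13$ nodes [22], whereas $N_2=9$ and $14$. Passing the values of $\phi$ at those nodes is split-invariant.

## IV. Illustrative Examples

### A. Case Study 1: Rigid-Link Robot

The robot model in [1] has the form
$$f(x,u)=A_0x+b_0\Phi(x,u),\qquad \Phi=\zeta(x)+l(u_1\sin x_2-u_2\cos x_2),$$
where $A_0,b_0$ are constant and $\zeta$ contains gravity and damping. The UI estimator minimizes $\Phi^2$. This minimum is zero, so any smooth choice of minimizer gives
$$f(x,\phi(x)+\varepsilon)=A_0x+l\,b_0(\varepsilon_1\sin x_2-\varepsilon_2\cos x_2).$$

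Thus the nonlinearities of the two stages cancel when $\varepsilon=0$. For $E=eI_2$, the exact predicted moments are
$$A_0\hat x,\qquad A_0PA_0^T+el^2b_0b_0^T+Q.$$
The predictor (7) returns both exactly, however large $P$ is.

### B. Case Study 2: A Linear System with a Redefined Input

For $\gamma\in\mathbb R$, take
$$f(x,u)=\begin{bmatrix}u-\gamma x_1^4\\x_1\end{bmatrix},\qquad \phi(x)=\gamma x_1^4,\qquad h(x)=x_2, \tag{16}$$
with $Q=\tau I_2$, $\tau>0$, $R>0$ and $E\ge0$. Every $\gamma$ describes the same stable, observable linear system,
$$x_{t+1}=(\varepsilon_t,\ x_{1,t})^T+w_t.$$
Our predictor with the usual correction is therefore the exact Kalman filter for every $\gamma$. So is the SPKF-nUI when $\gamma=0$.

For general $\gamma$, run the SPKF-nUI with tuning parameter $a\ge0$ and lower-triangular Cholesky factors in the order $(x_1,x_2,u)$. We use the standard sigma points for the dimension of each stage. There are five points with spread $\sqrt{2+a}$ in the first stage, and seven with spread $\sqrt{3+a}$ in the second.

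**Proposition 5.** *Let $p_t$ be the posterior variance of $x_1$ reported by this filter. For every positive definite initial covariance and every measurement sequence,*
$$\hat x^-_{1,t+1}=-\gamma p_t^2,\qquad p_{t+1}\ge\tau+4\gamma^2p_t^4. \tag{17}$$
*If $4\gamma^2\tau^3>1$, both $p_t$ and $|\hat x^-_{1,t}|$ grow at least doubly exponentially.*

*Proof.* Write $m=\hat x_{1,t}$, $p=p_t$ and $\lambda=2+a$. In each stage, only the first pair of sigma points moves $x_1$. With spread $\sqrt\lambda$, the weighted mean of $x_1^4$ is $m^4+6m^2p+\lambda p^2$. The second stage uses $\lambda+1$ in place of $\lambda$, and subtraction gives the first identity.

In the first stage, the average of $\phi$ over the first pair exceeds its central value by $\delta=\gamma(6m^2\lambda p+\lambda^2p^2)$. This pair has total weight $1/\lambda$. The variance of $\phi$ left after linear regression on $x$ is therefore
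$$\omega=\delta^2\,\frac{\lambda-1}{\lambda^2}\ge4\gamma^2p^4.$$

The last column of the joint Cholesky factor is $(0,0,\sqrt{\omega+E})^T$. All weights are nonnegative, so its pair of sigma points gives $P^-\succeq(\tau+\omega)e_1e_1^T$. The measurement is linear, and hence
$$p_{t+1}=\min_{\theta\in\mathbb R}\big[(e_1-\theta e_2)^TP^-(e_1-\theta e_2)+\theta^2R\big]\ge\tau+\omega.$$

Finally, $z_t=(4\gamma^2)^{1/3}p_t$ satisfies $z_{t+1}\ge z_t^4$, and $z_1>1$ when $4\gamma^2\tau^3>1$. ∎

This is consistent with the stability theorem of [1], which assumes bounds on the filter covariance. The example shows that boundedness can depend entirely on the definition of the input.

## V. Results and Discussions

At degree three, invariance requires no additional message entries. The SPKF-nUI passes $d(n+1)+d(d+1)/2$ numbers, while (5) passes $d(n+2)$. The saving comes with the need for derivatives.

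To quantify this trade-off, suppose that a split-invariant predictor of degree $2s+1$ uses only the values of $\phi$ at $M$ fixed points. By Lemma 2, every function vanishing at these points lies in $\mathcal I$. The associated functional $L$ is then a cubature rule on these points. Möller's bound [13] implies
$$M\ge2\binom{n+s-1}{s}-1=(2-o(1))N_s\qquad(s\text{ fixed},\ n\to\infty).$$

Table I gives the counts for $n=9$, the state dimension of the soft robot in [1]. Its sigma-point column uses the full Möller bounds $2n$, $n^2+n+1$ and $(n^3+3n^2+8n)/3$.

**Table I. Numbers per UI component for $n=9$.**

| Degree | Lower bound (11) | Message (5) | Sigma points, at least | All derivatives to order $2s$ |
|---|---|---|---|---|
| 3 | 11 | 11 | 18 | 55 |
| 5 | 63 | 65 | 91 | 715 |
| 7 | 256 | 275 | 348 | 5005 |

These counts measure the information passed between the stages, and they do not measure running time. Split invariance also does not imply stability of the full filter on a general nonlinear system.

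## VI. Conclusion

For smooth models with at least two states, requiring a prediction to be independent of the model split forces an ideal structure on its message. For predictors that pass a mean and a covariance and are exact on affine state models, this rules out degree three and leaves linearization as the only symmetric choice. A message of $N_s$ derivatives per input achieves degree $2s+1$. It is shortest among continuous messages under root independence or condition (12). That condition is conservative, and the smallest dimension from which the unrestricted minimum equals $dN_s$ is not determined here for general $s$.
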